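# Copy Complexity of Quantum Overfitting without a Reference Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard bounds on the generalization error of a quantum classifier depend on the complexity of the model or of the data, and not on how many copies of each training state are available. This article shows that copies alone limit overfitting when the learner is *frame-free*, that is, insensitive to a common rotation of all its input systems. Swap-test kernel methods and the transductive Helstrom classifier are of this kind. We consider binary classification under the 0-1 loss, with $N$ labelled examples, $S$ copies of each, $V$ copies of the test state, and no classical inputs. We determine, up to universal constants, the largest expected generalization error of a frame-free learner over all dimensions and data distributions. It is $\min\{1,(S/N)^{1/4}\}$ when $V=1$, it is $\min\{1,N^{-1/4}+(V/N)^{1/2}\}$ when $S=1$, and it is of order one when $S,V\ge2$. The upper bounds also hold for arbitrary learners on average over a random rotation of the data. We further show that, with one test copy, fitting $N$ unknown orthogonal states requires $\Omega(N)$ copies of each.

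## 1. Introduction and Summary

This section introduces the problem and states the main result.

### 1.1 Scope

Banchi, Pereira, Jose and Simeone [1] describe quantum learning in terms of three resources: the number $N$ of examples, the number $S$ of copies of each training state, and the number $V$ of copies of the test state. For unconstrained measurements and $V=1$, building on [2], they bound the generalization error by
$$
\mathcal O\big(\sqrt{B/N}\big),\qquad B=\Big(\operatorname{Tr}\sqrt{\mathbb E\,\rho(x)^2}\Big)^2 . \tag{1}
$$
The quantity $B$ can be as large as the dimension, and (1) is vacuous once $B\ge N$. In that analysis, $S$ affects only a separate error term, the knowledge gap.

Later work showed that quantum models can fit random labels [3], and bounded the generalization error under assumptions on the information or stability of the algorithm [4, 5]. We ask how far (1) can be improved using only the scarcity of copies.

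Some restriction is necessary. If the states belong to a basis known to the learner, one copy suffices to build a lookup table. However, the swap-test and state-exponentiation strategies of [1] use no preferred basis, and neither do optimal universal discriminators [6]. In the language of [7], they lack a reference frame. This is the only restriction that we place on the learner's operations.

### 1.2 Learning Setting

An example $z=(x,y)$ has a label $y=\pm1$ and a possibly mixed state $\rho(x)$ on $\mathcal H=\mathbb C^d$. The training examples $z_1,\dots,z_N$ are i.i.d. The learner receives their labels $\mathbf y$, the state $\alpha=\bigotimes_n\rho(x_n)^{\otimes S}$, and $V$ copies of a test state. It does not receive classical inputs.

Every strategy, inductive or transductive, amounts to a binary measurement $(\mathbb 1\pm A_{\mathbf y})/2$ on these $NS+V$ systems, where $A_{\mathbf y}$ is Hermitian and $\|A_{\mathbf y}\|_\infty\le1$. Its mean prediction is
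$$
f(x)=\operatorname{Tr}\big[A_{\mathbf y}\,(\alpha\otimes\rho(x)^{\otimes V})\big],
$$
and its 0-1 loss on $(x,y)$ is $(1-yf(x))/2$. The generalization error is the average loss minus the dataset loss,
$$
\mathcal G=\frac12\Big(\frac1N\sum_{n=1}^N y_nf(x_n)-\mathbb E_z[yf(x)]\Big). \tag{2}
$$
Here the dataset loss is the probability of misclassifying fresh copies of a training state.

The learner is **frame-free** if each $A_{\mathbf y}$ is *invariant*, meaning that it commutes with $U^{\otimes(NS+V)}$ for every unitary $U$ on $\mathcal H$. This covers all circuits that act on the data only through controlled or partial swaps. It also covers the Helstrom classifier built from covariant tomography.

Any learner becomes frame-free if it first applies one Haar-random rotation to all its inputs. Doing so does not increase its worst-case expected test loss over a rotation-invariant family of problems.

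We study
$$
\Gamma(N,S,V)=\sup\,\big|\mathbb E\,\mathcal G\big|,
$$
where the supremum is over dimensions, distributions, embeddings $\rho(\cdot)$ and frame-free learners. Equivalently, one may allow all learners and include in the expectation a Haar-random rotation $\rho(\cdot)\mapsto U\rho(\cdot)U^\dagger$. Since copies can be ignored, $\Gamma$ is nondecreasing in $S$ and $V$.

### 1.3 Overview of Results

**Theorem 1.** *In the setting of Section 1.2, for all $N,S,V\ge1$ and up to universal constant factors,*
$$
\Gamma(N,S,V)\asymp
\begin{cases}
\min\{1,(S/N)^{1/4}\}, & V=1,\\[2pt]
\min\{1,N^{-1/4}+(V/N)^{1/2}\}, & S=1,\\[2pt]
1, & S\ge2\text{ and }V\ge2 .
\end{cases}
$$

**1) One test copy.** The factor $B$ in (1) can be replaced by $\sqrt{NS}$, whatever the data and the dimension. No function of $N$ and $S$ of smaller order can replace it in the range $S\le N$.

**2) One training copy.** The corresponding factor is $\sqrt N+V$, even with collective measurements on the test copies. The first $\sqrt N$ test copies therefore change the worst-case error by only a constant factor.

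**3) Two copies of each.** No bound depending only on $(N,S,V)$ tends to zero with $N$.

To our knowledge, these are the first generalization bounds that follow from the copy numbers and the absence of a frame alone. They concern overfitting: a small value of $\mathcal G$ does not by itself imply a small test loss.

### 1.4 Organization of the Paper

Sections 2 and 3 present the upper bounds for $V=1$ and $S=1$. Section 4 describes the matching examples, and Section 5 concludes. Appendix A collects the mathematical tools. Appendices B and C derive the upper and lower bounds.

## 2. Learning with a Single Test Copy

In this section $V=1$. The training systems then act as a program for an observable $A_\alpha$ on the test system, defined by $\operatorname{Tr}[A_\alpha\sigma]=\operatorname{Tr}[A(\alpha\otimes\sigma)]$. Invariance limits which observables can be programmed, in the spirit of the Wigner–Araki–Yanase theorem [8].

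**Theorem 2.** *Let $A$ be an invariant Hermitian contraction on $n+1$ systems, and let $\alpha$ be any state of $n$ systems. There is $a\in[-1,1]$ such that*
$$
\|A_\alpha-a\mathbb 1\|_1\le\sqrt n . \tag{3}
$$
*Consequently, every frame-free learner with $V=1$ satisfies*
$$
\mathbb E|\mathcal G|\le\tfrac54\,(S/N)^{1/4}.
$$
*This holds even if the invariant observable is chosen with full knowledge of the training set.*

Thus $n$ systems can program a test on only about $\sqrt n$ dimensions. This also constrains the knowledge gap of [1], which is the learner's dataset loss minus the least dataset loss attainable with known states.

**Corollary 3.** *Let $N$ be even, $d\ge N$ and $V=1$. For every learner, frame-free or not, there is a training set of $N$ orthogonal pure states with balanced labels on which the knowledge gap is at least $\frac12-\frac12\sqrt{S/N}$.*

Ref. [1] reports a dimension-independent knowledge gap of order $(NS)^{-1/3}$, up to logarithms, for the transductive Helstrom classifier. Corollary 3 shows that this rate cannot hold uniformly over training sets. The reason is that phase estimation finds the sign of an eigenvalue only when its resolution is finer than that eigenvalue. In the corollary, the relevant eigenvalues have size $2/N$.

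## 3. Learning with a Single Training Copy

We now let $S=1$, the case that [1] uses to model an unknown state-preparation mechanism.

**Theorem 4.** *There is a universal constant $C$ such that, in the setting of Section 1.2,*
$$
\Gamma(N,1,V)\le C\sqrt{\frac{\sqrt N+V}{N}} .
$$

The argument of Section 2 no longer applies, since the prediction is not linear in the test state. We instead ask whether the learner can notice that one of its training systems is a copy of the test state. The proof has two steps.

First, suppose that the learner is told which training system to inspect. For invariant observables, a sufficiently mixed state behaves as if it had a component orthogonal to all the other data. This bounds the relevant $\chi^2$ divergence by $\mathcal O(\sqrt N+V)$, in a suitable average sense, whatever the dimension.

Second, hiding the system among $N$ positions divides this divergence by $N/2$. This resembles the convex-split lemma [9]. That lemma needs a product structure, which is lost when only invariant observables are allowed. We replace it with a stability argument, using a second-moment calculation similar to that of [10].

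## 4. Learners that Overfit

This section describes learners designed to attain the preceding bounds.

**Theorem 5.** *There are universal constants $c>0$ and $N_0$ such that the following hold.*

1. *If $V\le N$, then $\Gamma(N,1,V)\ge\frac1{10}\sqrt{V/N}$.*
2. *If $N\ge N_0$ and $S\le N$, then $\Gamma(N,S,1)\ge c\,(S/N)^{1/4}$.*
3. *If $N\ge N_0$, then $\Gamma(N,2,2)\ge c$.*

*The learners in parts 2 and 3 are inductive.*

In part 1, the learner estimates the test state and then looks for it in the training set.

In parts 2 and 3, the learner builds a reference frame from the data. Two mixed states, one for each label, are chosen so that any unitary that nearly fixes both is close to a multiple of the identity. Related rigidity phenomena underlie recent incompressibility results [11, 12]. Tomography of these two states yields an approximate basis in dimension $d\asymp\sqrt{NS}$.

The learner then memorizes the remaining examples in a table with $d^V$ entries, giving a generalization error of order $\sqrt{d^V/N}$. This is $(S/N)^{1/4}$ for $V=1$ and a constant for $S=V=2$. The main difficulty is that the estimated basis also depends on the training set, and this dependence could cancel the effect of the table.

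Theorem 1 follows from Theorems 2, 4 and 5, monotonicity, and $|\mathcal G|\le1$. For $N<N_0$, part 1 with $V=1$ gives a constant lower bound.

## 5. Conclusions and Outlook

Without a reference frame, the worst-case expected generalization error is determined by $(N,S,V)$. For fixed copy numbers, it vanishes as $N\to\infty$ exactly when $\min\{S,V\}=1$, and then at the rate $N^{-1/4}$.

Two questions remain open. Our fourth-root example uses mixed states, and we have not determined the rate for pure states and growing $S$. Also, our bounds average over the learner's measurement outcomes. We have not obtained high-probability bounds for the individual hypothesis returned by an inductive learner.

## Appendix A. Useful Mathematical Results

By Schur–Weyl duality, an invariant Hermitian contraction on $\mathcal H^{\otimes m}$ is the image of a Hermitian element of the group algebra of the symmetric group. Choose this element to vanish in the irreducible representations that do not occur. It then defines an invariant contraction on $\mathcal K^{\otimes m}$ for every $\mathcal K\supset\mathcal H$. We may therefore enlarge the Hilbert space freely.

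In the next two lemmas, the systems are numbered $0,\dots,n$, and operators may also act on an auxiliary space $\mathcal E$ that is not rotated. We fix a unit vector $e\in\mathcal K$ and a unit vector $\xi\in(e^\perp)^{\otimes n}\otimes\mathcal E$, with single-system marginals $\alpha_i$. The swap of systems $0$ and $i$ is $F_{0i}$.

**Lemma A.1.** *For an operator $H$ on $e^\perp$, let*
$$
\zeta=\Big(\operatorname{Tr}H+\sum_{i=1}^nF_{0i}H_i\Big)(e\otimes\xi).
$$
*Every invariant $A$ satisfies $\operatorname{Tr}[A(H\otimes|\xi\rangle\langle\xi|)]=\langle e\otimes\xi|A|\zeta\rangle$. The $n+1$ terms of $\zeta$ are orthogonal, and*
$$
\|\zeta\|^2=|\operatorname{Tr}H|^2+\sum_i\operatorname{Tr}[\alpha_iH^\dagger H].
$$

*Proof.* For the identity, it suffices by linearity to take $H=|u\rangle\langle v|$. The operator $J=\sum_{i=0}^n(|e\rangle\langle v|)_i$ commutes with $A$. Moreover,
$$
J^\dagger(e\otimes\xi)=v\otimes\xi,\qquad J(u\otimes\xi)=\zeta .
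$$
Hence $\langle v\otimes\xi|A|u\otimes\xi\rangle=\langle e\otimes\xi|A|\zeta\rangle$. For any $H$, the terms of $\zeta$ are orthogonal because $e$ occupies a different system in each. ∎

Let $P$ be a projector of rank $j\ge k$ with $Pe=0$, and let $\mathrm U(P)$ be the unitary group of its range. Tensor powers of $\mathcal K$ decompose under $\mathrm U(P)$ into isotypic components labelled by Young diagrams. Let $\Pi$ project onto the components with at most $k$ rows. Then $\Pi$ commutes with invariant operators, and $\Pi(e\otimes\xi)=e\otimes\Pi\xi$.

The next lemma uses the fact that a diagram with $k$ rows needs only $k$ dimensions. The same fact underlies random dimension reduction [13].

**Lemma A.2.**

*(i) Every invariant $G\ge0$ satisfies*
$$
(j-k)\,\langle e\otimes\Pi\xi|G|e\otimes\Pi\xi\rangle\le\operatorname{Tr}[G(P\otimes|\xi\rangle\langle\xi|)].
$$

*(ii) Every fully separable state $\sigma$ of $m$ systems satisfies $\operatorname{Tr}[(\mathbb 1-\Pi)\sigma]\le(9m/k^2)^k$.*

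*Proof.* (i) Compress $\operatorname{Tr}_0[GP_0]$ and $\langle e|G|e\rangle_0$ to $(e^\perp)^{\otimes n}\otimes\mathcal E$, and call the results $G_P$ and $G_e$. Both are positive and commute with $\mathrm U(P)$.

Fix an orthonormal basis $\phi_1,\dots,\phi_j$ of the range of $P$. A highest-weight vector $\eta$ whose diagram has at most $k$ rows contains no $\phi_i$ with $i>k$. The unitary exchanging such a $\phi_i$ with $e$ therefore fixes $\eta$, so
$$
\langle\phi_i\otimes\eta|G|\phi_i\otimes\eta\rangle=\langle\eta|G_e|\eta\rangle .
$$
Thus $G_P\ge(j-k)G_e$ on these highest-weight spaces. By Schur's lemma, the inequality holds on the range of $\Pi$. On its complement, $G_P\ge0$.

(ii) Let $\Theta=\sum_{|I|=k}\mathrm{Alt}_I\,P^{\otimes I}$, where $\mathrm{Alt}_I$ is the antisymmetric projector on the systems in $I$. Fix the set of systems lying in the range of $P$. On that subspace, $\Theta$ is central in their permutation algebra, so it is a scalar on each isotypic component. If the diagram has at least $k$ rows, the branching rule shows that some $\mathrm{Alt}_I$ is nonzero there. The scalar is then at least one, so $\mathbb 1-\Pi\le\Theta$.

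On a pure product state, each term of $\Theta$ has expectation equal to a Gram determinant divided by $k!$. This is at most $1/k!$. Finally, $\binom mk/k!\le(9m/k^2)^k$ because $k!\ge(k/3)^k$. ∎

The lower bounds use two published results.

* **Tomography** [14, Theorem 1.2]. From $m$ copies of a $d$-dimensional state $\sigma$, one can obtain an estimate $\hat\sigma$ with $\mathbb E\|\hat\sigma-\sigma\|_2^2\le4d/m$.
* **Quantum expanders** [15]. For all large $r$, there are unitaries $U_1,U_2$ on $\mathbb C^r$ such that $Z\mapsto\frac14\sum_i(U_iZU_i^\dagger+U_i^\dagger ZU_i)$ contracts the Hilbert–Schmidt norm of traceless matrices by a factor $0.9$. In particular, $\sum_i\|[U_i,Z]\|_2^2\ge0.4\|Z\|_2^2$ for traceless $Z$.

On $\mathbb C^4\otimes\mathbb C^r$, let $\Lambda=\operatorname{diag}(0,1,2,3)\otimes\mathbb 1$. Write $Z=Z_{\rm diag}+Z_{\rm off}$ for the splitting into diagonal and off-diagonal blocks. Below, $C$ denotes a universal constant that may change from line to line.

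**Lemma A.3.** *For all large $r$, there is a Hermitian $K$ with $K_{\rm diag}=0$ and $\|K\|_\infty\le3$ such that every $Z$ satisfies*
$$
\|Z_{\rm off}\|_2\le\|[\Lambda,Z]\|_2,\qquad
\min_{s\in\mathbb C}\|Z-s\mathbb 1\|_2\le C\big(\|[\Lambda,Z]\|_2+\|[K,Z]\|_2\big).
$$

*Proof.* The $(i,j)$ block of $[\Lambda,Z]$ is $(i-j)Z_{ij}$, which gives the first inequality. Define the upper blocks of $K$ by
$$
K_{01}=K_{02}=K_{03}=\mathbb 1,\qquad K_{12}=U_1,\qquad K_{13}=U_2,\qquad K_{23}=0 .
$$
Then $\|[K,Z_{\rm diag}]\|_2\le\|[K,Z]\|_2+6\|Z_{\rm off}\|_2$. The blocks of $[K,Z_{\rm diag}]$ include $Z_{ii}-Z_{00}$, $U_1Z_{22}-Z_{11}U_1$ and $U_2Z_{33}-Z_{11}U_2$. They therefore control both $Z_{ii}-Z_{00}$ and $[U_i,Z_{00}]$. Apply the expander inequality to the traceless part of $Z_{00}$. ∎

## Appendix B. Derivation of the Upper Bounds

### B.1 Proof of Theorem 2 and Corollary 3

Enlarge $\mathcal H$ by a vector $e$, let $\xi$ purify $\alpha$, and let system $0$ be the test system. Set $a=\langle e\otimes\xi|A|e\otimes\xi\rangle$. By Lemma A.1,
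$$
|\operatorname{Tr}[(A_\alpha-a\mathbb 1)H]|\le\Big(\sum_i\operatorname{Tr}[\alpha_iH^\dagger H]\Big)^{1/2}\le\sqrt n\,\|H\|_\infty .
$$
This is (3). Since $\|A_\alpha-a\mathbb 1\|_\infty\le2$, it follows that $\|A_\alpha-a\mathbb 1\|_2^2\le2\sqrt n$.

Let $\Delta=\frac1N\sum_ny_n\rho(x_n)-\mathbb E[y\rho(x)]$. For every training set and every invariant observable,
$$
2|\mathcal G|=|\operatorname{Tr}[A_\alpha\Delta]|\le|\operatorname{Tr}\Delta|+\sqrt2\,(NS)^{1/4}\|\Delta\|_2 .
$$
By independence, both $\operatorname{Tr}\Delta$ and $\|\Delta\|_2$ have second moment at most $1/N$. Hence $\mathbb E|\mathcal G|\le\frac{1+\sqrt2}2(S/N)^{1/4}$, which proves Theorem 2.

For the corollary, take the states $U|n\rangle$ with $U$ Haar-random. Averaging over $U$ makes the learner invariant. The operator $H=\sum_ny_n|n\rangle\langle n|$ is traceless, so (3) gives $\operatorname{Tr}[A_\alpha H]/N\le\sqrt{S/N}$. For some $U$, the dataset loss is therefore at least $\frac12-\frac12\sqrt{S/N}$, whereas it is zero with known states. The argument is unchanged for any fixed or random non-adaptive allocation of the $NS$ copies. ∎

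### B.2 Hiding One Example among Many

We turn to Theorem 4, for which we may assume $V\le N$. A training *slot* holds a label and one quantum system. Let
$$
\tau(z)=|y\rangle\langle y|\otimes\rho(x),\qquad
\tau=\mathbb E\,\tau(z)=\sum_y|y\rangle\langle y|\otimes\tau_y,\qquad
\bar\rho=\tau_++\tau_- .
$$
Regard the learner as one observable $A$, diagonal in the labels. By (2), $2\,\mathbb E\mathcal G=\mathbb E_z[y\,g_z]$, where
$$
g_z=\frac1N\sum_{n=1}^N\operatorname{Tr}\big[A\big((\tau(z)-\tau)_n\otimes\tau^{\otimes(N-1)}\otimes\rho(x)^{\otimes V}\big)\big].
$$

Fix $z=(x,y)$. Add $N$ unused slots, and enlarge $\mathcal H$ by orthonormal vectors $e_1,\dots,e_{2N}$. With $\gamma=1/(2N^2)$, define
$$
\tilde\tau_n=(1-\gamma)\tau+\gamma|y\rangle\langle y|\otimes|e_n\rangle\langle e_n|,\qquad
\omega=\bigotimes_{n=1}^{2N}\tilde\tau_n\otimes\rho(x)^{\otimes V}.
$$
Let $\omega^n$ be $\omega$ with slot $n$ replaced by $\tau(z)$, and set $\ell_n(O)=\operatorname{Tr}[O(\omega^n-\omega)]$. Since $A$ is a contraction that uses only $N$ slots,
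$$
\Big|g_z-\frac1N\sum_{n\le N}\ell_n(A)\Big|\le4N\gamma=\frac2N . \tag{4}
$$

For $I\subseteq[2N]$, let $\mathcal A_I$ be the real space of invariant Hermitian operators, diagonal in the labels, that act on the slots in $I$ and on the test systems. Equip it with $\langle O,O'\rangle=\operatorname{Re}\operatorname{Tr}[\omega OO']$ and the associated norm $\|\cdot\|_\omega$, identifying operators at distance zero.

Permuting the slots together with the vectors $e_n$ preserves $\omega$. On invariant operators, this acts simply as a permutation of the slots. The construction is therefore symmetric in the slots.

**Lemma B.1.** *Suppose that $|\operatorname{Tr}[O\omega^n]|\le\chi\|O\|_\omega$ for all $n$ and all $O\in\mathcal A_{[2N]}$. Then*
$$
\Big|\frac1N\sum_{n\le N}\ell_n(A)\Big|\le\chi\sqrt{2/N}.
$$

*Proof.* Applying the hypothesis to $O-\operatorname{Tr}[\omega O]\mathbb 1$ shows that $\ell_n$ has norm at most $\chi$. For $n\in I$, let $M_I^n\in\mathcal A_I$ represent the restriction of $\ell_n$ to $\mathcal A_I$. By symmetry, $c_m=\|M_I^n\|_\omega^2\le\chi^2$ depends only on $m=|I|$.

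For $j\in I\setminus\{n\}$, the vector $M^n_{I\setminus j}$ is the orthogonal projection of $M_I^n$ onto $\mathcal A_{I\setminus j}$. Hence
$$
\|M_I^n-M^n_{I\setminus j}\|_\omega^2=c_m-c_{m-1}.
$$
By telescoping, there is $m\in\{N+1,\dots,2N\}$ with $c_m-c_{m-1}\le\chi^2/N$. Take $I=[m]$. For $n\ne j$, write
$$
a=M_I^n,\qquad a'=M^n_{I\setminus j},\qquad b=M_I^j,\qquad b'=M^j_{I\setminus n}.
$$
Since $\ell_n$ vanishes on $\mathcal A_{I\setminus n}$, we have $a\perp b'$. Similarly $b\perp a'$. Therefore
$$
\langle a,b\rangle=\langle a-a',b-b'\rangle-\langle a',b'\rangle\le\chi^2/N-\langle a',b'\rangle .
$$

We claim that $\langle a',b'\rangle\ge0$. Choose $b'$ to be the image of $a'$ under the exchange of slots $n$ and $j$. Let $\omega'$ be the state of all systems outside these two slots. Since $\omega$ is a product,
$$
\operatorname{Tr}[\omega a'b']=\operatorname{Tr}[\omega'\bar a\bar b],\qquad
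\bar a=\operatorname{Tr}_n[\tilde\tau_na'],\qquad \bar b=\operatorname{Tr}_j[\tilde\tau_jb'].
$$
The operators $\bar a$ and $\bar b$ differ only in using $e_n$ or $e_j$ in the traced slot. Neither vector occurs in $\omega'$. On the support of $\omega'$, either one selects exactly those permutations in the expansion of $a'$ that fix the traced system. Thus $\bar a\sqrt{\omega'}=\bar b\sqrt{\omega'}$, which proves the claim.

It follows that $\|\frac1N\sum_{n\le N}M_I^n\|_\omega^2\le2\chi^2/N$. Since $A\in\mathcal A_I$ and $\|A\|_\omega\le1$, the Cauchy–Schwarz inequality completes the proof. ∎

### B.3 Proof of Theorem 4

It remains to find a valid $\chi=\chi_z$ with $\mathbb E\chi_z=\mathcal O\big((\sqrt N+V)^{1/2}\big)$.

Take $O\in\mathcal A_{[2N]}$ with $\|O\|_\omega\le1$. Call slot $n$ system $0$, and write $e=e_n$ and $\rho=\rho(x)$. Let $\xi$ purify the state of all the other systems and labels. Let $O_y$ be the block of $O$ in which slot $n$ has label $y$, and define
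$$
\varphi(H)=\operatorname{Tr}[O_y(H\otimes|\xi\rangle\langle\xi|)],\qquad
q(H)=\operatorname{Tr}[O_y^2(H\otimes|\xi\rangle\langle\xi|)].
$$
We must bound $\operatorname{Tr}[O\omega^n]=\varphi(\rho)$. The normalization of $O$ gives
$$
q(\tau_y)\le2,\qquad q(|e\rangle\langle e|)\le2N^2. \tag{5}
$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\tau_y$, with $\lambda_{d+1}=0$. Let $P_j$ project onto its first $j$ eigenvectors. Set
$$
k=\lceil11\sqrt N\rceil,\qquad D=2k,\qquad P=P_{\min\{D,d\}},\qquad Q=\mathbb 1_{\mathcal H}-P.
$$
Decompose $\rho=P\rho+Q\rho P+H_z$, where $H_z=Q\rho Q$.

**Large eigenvalues.** Almost surely, $\rho$ is supported on the support of $\tau_y$, where we take inverses. Write $\varphi(H)=\operatorname{Tr}[\bar OH]$. Since $\bar O$ is a compression of $O_y$, we have $\operatorname{Tr}[\tau_y\bar O^2]\le q(\tau_y)\le2$. Cauchy–Schwarz and $\rho^2\le\rho$ give
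$$
|\varphi(P\rho)|,\ |\varphi(P\rho Q)|\le\sqrt{2h_z},\qquad h_z=\operatorname{Tr}[P\tau_y^{-1}\rho]. \tag{6}
$$
The same bound holds for the adjoint $Q\rho P$. Each label contributes at most $D$ to $\mathbb Eh_z$, so $\mathbb Eh_z\le2D$.

**Small eigenvalues.** Let $T_y=\operatorname{Tr}[Q\tau_y]$ and $t_z=\operatorname{Tr}H_z$. If $T_y=0$, then $H_z=0$ almost surely, and we omit this term. Otherwise,
$$
\tau_y\ge\sum_{j\ge D}(\lambda_j-\lambda_{j+1})P_j,
$$
and the right side has trace at least $T_y$. By (5), some $j\ge D$ satisfies $q(P_j)/j\le2/T_y$.

Let $\Pi$ be the projector of Lemma A.2 for this $P_j$. Since $j-k\ge j/2$, part (i) of that lemma gives
$$
\|O_y(e\otimes\Pi\xi)\|^2\le4/T_y . \tag{7}
$$
Lemma A.1 gives $\varphi(H_z)=\langle e\otimes\xi|O_y|\zeta\rangle$. Using $H_z^2\le t_zH_z$,
$$
\|\zeta\|^2\le t_zR_z,\qquad R_z=1+V+2N\operatorname{Tr}[\bar\rho H_z]. \tag{8}
$$

There are at most $3N$ quantum systems. Each of the at most $3N$ terms of $\zeta$ has norm at most one, and its marginal on these systems is fully separable. Lemma A.2(ii) therefore yields $\|(\mathbb 1-\Pi)\zeta\|\le3N\,2^{-k}$.

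Split $\zeta$ with $\Pi$, which commutes with $O_y$. By (5), (7) and (8),
$$
|\varphi(H_z)|\le2\sqrt{t_zR_z/T_y}+3\sqrt2\,N^22^{-k}\le2\sqrt{t_zR_z/T_y}+1 .
$$

**Averaging.** We may thus take $\chi_z=2\sqrt{2h_z}+2\sqrt{t_zR_z/T_y}+1$.

Each label contributes at most one to $\mathbb E[t_z/T_y]$. Also, $\|Q\tau_yQ\|_\infty\le\operatorname{Tr}\tau_y/D$ gives $\mathbb E\operatorname{Tr}[\bar\rho H_z]\le1/D$. By Cauchy–Schwarz,
$$
\mathbb E\chi_z\le4\sqrt D+2\sqrt{2(1+V+2N/D)}+1\le C\sqrt{\sqrt N+V}.
$$
Equation (4) and Lemma B.1 give $|\mathbb E\mathcal G|\le\mathbb E\chi_z/\sqrt{2N}+1/N$, which proves the theorem. ∎

## Appendix C. Derivation of the Lower Bounds

### C.1 Looking for the Test State

Take $d=V$, Haar-random pure states, and independent uniform labels. The learner measures the test copies with the POVM $\binom{d+V-1}{V}|\phi\rangle\langle\phi|^{\otimes V}d\phi$, and guesses at random outside the symmetric subspace. The outcome has mean fidelity $(V+1)/(V+d)\ge1/2$ with the test state.

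The learner then measures $|\phi\rangle\langle\phi|$ on each training system, obtaining $o_n\in\{0,1\}$. It predicts a label with mean $\sin(\theta\sum_no_ny_n)$, where $\theta=\sqrt{V/N}\le1$. This learner is frame-free, and its test loss is $1/2$.

When the test state is the $n$th training state, $\mathbb Eo_n\ge1/2$. The other terms $o_jy_j$ are independent of $(o_n,y_n)$ and of each other. They are symmetric, and each is nonzero with probability $1/d$. Hence
$$
2\,\mathbb E\mathcal G\ge\frac12\sin\theta\,\Big(1-\frac{1-\cos\theta}{d}\Big)^{N-1}\ge\frac14\sin\theta\ge\frac\theta5 .
$$
This proves part 1 of Theorem 5.

### C.2 Building a Frame

We treat parts 2 and 3 together. Thus either $V=1$ and $S\le N$, or $S=V=2$. We will choose a small constant $\delta\le1/3$, then a small constant $\epsilon$, and finally a large $N_0$. The constants $C$ do not depend on these choices.

**The data.** Let $d=4r$ be the largest multiple of 8 not exceeding $\epsilon\sqrt{NS}$. For $N\ge N_0$, we have $d\ge\epsilon\sqrt{NS}/2$. With $\Lambda$ and $K$ from Lemma A.3, define the states
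$$
\kappa_+=\frac{2\Lambda}{3d},\qquad\kappa_-=\frac{\mathbb 1+\delta K}{d}.
$$
Let $w_1,\dots,w_d$ be the columns of $\mathbb 1_4\otimes W$, where $W$ is a Haar-random unitary on $\mathbb C^r$ known to the learner. We fix $W$ at the end. Pair each index $a$ with a different index $\bar a$ in the same block.

The labels are uniform. Positive examples have state $\kappa_+$. A negative example has state $\kappa_-$ with probability $1/2$. Otherwise it has state $\frac1V\sum_{i=1}^V|w_{a_i}\rangle\langle w_{a_i}|$, with independent uniform indices $a_i$.

**Calibration.** The learner first rotates all its inputs by one Haar-random $U$, which makes it frame-free. It processes the first $\lceil N/2\rceil$ examples as follows.

* If $S\le2$, it keeps one copy of each. Before rotation, the two labels then supply independent copies of $\kappa_+'=\kappa_+$ and $\kappa_-'=(\mathbb 1+\delta K/2)/d$.
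* If $S\ge3$, so that $V=1$, it keeps all copies of positive examples. For a negative example, it applies a swap test to two copies and keeps the other $S-2$ only if the outcome is antisymmetric. Pure states are never kept, and $\kappa_-$ is kept with probability at least $1/4$. This supplies copies of $\kappa'_\pm=\kappa_\pm$.

Except with probability $\exp(-\Omega(N))$, the learner obtains $\Omega(NS)$ copies of each state. It performs tomography and chooses a unitary $\hat U$ minimizing $\sum_y\|\hat U\kappa'_y\hat U^\dagger-\hat\kappa_y\|_2^2$. If it has too few copies, it sets $\hat U=\mathbb 1$.

Let $Z=U^\dagger\hat U$. The state of the kept systems does not depend on $W$, so $Z$ and $W$ are independent. Comparing the minimizer with $U$ and using the tomography bound gives, for $N\ge N_0$,
$$
\mathbb E\|[\Lambda,Z]\|_2^2\le C\epsilon^2d,\qquad
\mathbb E\|[K,Z]\|_2^2\le C\epsilon^2d/\delta^2. \tag{9}
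$$

From now on, the learner measures rotated systems in the basis $\{\hat Uw_a\}$. Equivalently, it measures the original systems in the basis $\{Zw_a\}$. Put $p_{ca}=|\langle w_c|Z|w_a\rangle|^2$. Lemma A.3 and (9) give
$$
\mathbb E\,\frac1d\sum_c(1-p_{cc})\le C\epsilon^2/\delta^2 . \tag{10}
$$

We also need paired outcomes to be almost equally likely under $\kappa_-$. Define
$$
g_a=\langle w_a|Z^\dagger\kappa_-Z|w_a\rangle-\langle w_{\bar a}|Z^\dagger\kappa_-Z|w_{\bar a}\rangle .
$$
Since $K_{\rm diag}=0$, we have $\|(Z^\dagger KZ)_{\rm diag}\|_2\le6\|Z_{\rm off}\|_2\le6\|[\Lambda,Z]\|_2$.

For a Haar-random unit vector $w\in\mathbb C^r$ and a Hermitian $E$, the quantity $\langle w|E|w\rangle$ has mean $\operatorname{Tr}E/r$ and variance at most $\|E\|_2^2/r^2$. Apply this to the diagonal block of $Z^\dagger KZ$ containing $a$ and $\bar a$. The two means cancel, and (9) gives
$$
\mathbb E\,g_a^2\le C\delta^2\epsilon^2/d^3 . \tag{11}
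$$

### C.3 Memorizing the Remaining Examples

**The table.** Measuring $V$ copies of $\rho(x)$ gives an outcome $j\in[d]^V$ with probability $q_x(j)$. There are $m=d^V\le N$ outcomes. Let $\bar j$ be $j$ with its first index replaced by its partner.

The learner measures $V$ copies of each of the last $\lfloor N/2\rfloor$ examples, obtaining $J_n$, and stores
$$
s_j=\tanh\Big(\theta\sum_nX_{jn}\Big),\qquad
X_{jn}=\mathbf 1_{y_n=-1}\big(\mathbf 1_{J_n=j}-\mathbf 1_{J_n=\bar j}\big).
$$
Here $\theta=\theta_0\sqrt{m/N}$, with $\theta_0=c_0/40$ and $c_0=2^{-11}$. On test outcome $j$, it predicts a label with mean $-s_j$.

Condition on $W$ and on the calibration stage, and write $\mathbb E'$ for the remaining expectation. Set
$$
u_j(x)=q_x(j)-q_x(\bar j),\qquad
b_j=\mathbb E'[\mathbf 1_{y=-1}u_j],\qquad
v_j=\mathbb E'[\mathbf 1_{y=-1}u_j^2].
$$
Note that $\sum_j|u_j|\le2$, $\sum_j|b_j|\le1$ and $\mathbb E'X_{jn}=b_j$. We need two facts, in which $j$ is uniform and we also average over $W$ and the calibration.

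**(a) The quantity $\beta=\mathbb E\min\{1,mNb_j^2\}$ can be made arbitrarily small.**

For $V=1$, we have $b_a=g_a/4$. By (11), $\beta\le C\delta^2\epsilon^2N/d^2\le C\delta^2$.

For $V=2$ and $j=(a,a')$,
$$
b_j=\frac{g_a}4\langle w_{a'}|Z^\dagger\kappa_-Z|w_{a'}\rangle+\frac1{8d}\sum_c(p_{ca}-p_{c\bar a})\,p_{ca'} .
$$
Exclude the fraction $2/d$ of outcomes with $a'\in\{a,\bar a\}$. Over the others,
$$
\sum_j|b_j|\le\frac14\sum_a|g_a|+\frac1{2d}\sum_c(1-p_{cc}).
$$
Using $\min\{1,t^2\}\le|t|$ together with (10) and (11),
$$
\beta\le\frac2d+C\Big(\frac1{\sqrt d}+\frac\epsilon{\delta^2}\Big).
$$
Both bounds become small with the stated order of choices.

**(b) With probability at least $1/2$, we have $v_j\ge c_0/m$.**

For $V=1$, if $p_{aa}\ge3/4$, the example $w_a$ alone gives $v_a\ge1/(16m)$.

For $V=2$, suppose that $a'\notin\{a,\bar a\}$ and $p_{aa},p_{a'a'}\ge3/4$. The example with indices $(a,a')$ has probability $1/(4m)$. It satisfies $u_{(a,a')}\ge(\frac38-\frac14)\frac38$, so $v_{(a,a')}\ge c_0/m$.

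In both cases, (10) and Markov's inequality show that the conditions hold with probability at least $1/2$.

We now evaluate $2\,\mathbb E\mathcal G$ in (2) as a sum over the training examples.

**Memorized examples.** Since $s_{\bar j}=-s_j$, a memorized example $n$ contributes $1/N$ times
$$
G_n=\frac12\sum_j\operatorname{Cov}'\big(s_j,\,-y_nu_j(x_n)\big).
$$
Let $\Sigma_j=\sum_{i\ne n}X_{ji}$. For $X\in\{0,\pm1\}$, write
$$
\mathbb E'\tanh\big(\theta(\Sigma_j+X)\big)=\mu_{0j}+\mu_{1j}X+\mu_{2j}X^2 .
$$
The bounds $\max\{0,1-t^2\}\le\tanh't\le1$ and $|\tanh''t|\le1$ give
$$
0\le\mu_{1j}\le\theta,\qquad
\mu_{1j}\ge\theta\big(1-\theta^2(\mathbb E'\Sigma_j^2+1)\big),\qquad
|\mu_{2j}|\le\theta^2/2 .
$$
Since $b_j^2\le v_j/2$ and $\|\kappa_+\|_\infty=2/d$,
$$
\operatorname{Cov}'(X_{jn},-y_nu_j)=v_j-b_j^2+b_j\,\mathbb E'[\mathbf 1_{y=1}u_j]\ge\frac{v_j}2-\frac{|b_j|}d .
$$
Also, $|\operatorname{Cov}'(X_{jn}^2,-y_nu_j)|\le\mathbb E'|u_j|$. Therefore
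$$
G_n\ge\frac14\sum_j\mu_{1j}v_j-\frac\theta{2d}-\frac{\theta^2}2 . \tag{12}
$$

Because $\sum_j\mathbb E'X_{jn}^2=1$, at least nine tenths of the outcomes satisfy $\mathbb E'X_{jn}^2\le10/m$. If $\beta\le1/10$, then $mNb_j^2\le1$ with probability at least $9/10$. Under these two conditions, $\mathbb E'\Sigma_j^2\le11N/m$, and hence $\mu_{1j}\ge\theta/2$.

By (b), both conditions and $v_j\ge c_0/m$ hold together with probability at least $3/10$. All terms of the sum in (12) are nonnegative. Thus, for $d\ge40/c_0$,
$$
\mathbb EG_n\ge\frac{3c_0\theta}{80}-\frac\theta{2d}-\frac{\theta^2}2\ge\frac{c_0\theta}{80}.
$$
At least $N/3$ examples are memorized, so together they contribute at least $c_0\theta/240$.

**Calibration examples.** Couple each $X_{jn}$ to a symmetric variable with the same probability of being nonzero. This can be done with mean absolute difference $|b_j|$. Since $\tanh$ is odd and 1-Lipschitz,
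$$
|\mathbb E's_j|\le\min\{1,\theta N|b_j|\}.
$$
The conditional mean $\bar A$ of the learned observable has eigenvalues $-\mathbb E's_j$. Hence $\mathbb E\|\bar A\|_2^2\le\beta m$.

The calibration examples contribute $\mathbb E\operatorname{Tr}[\bar A\Delta']$, where
$$
\Delta'=\frac1N\sum_{n\le\lceil N/2\rceil}\Big(y_n\rho(x_n)^{\otimes V}-\mathbb E_z[y\rho(x)^{\otimes V}]\Big).
$$
For each $W$, we have $\mathbb E\|\Delta'\|_2^2\le1/N$. By Cauchy–Schwarz, which needs no independence between $\bar A$ and $\Delta'$, this contribution has magnitude at most $\sqrt{\beta m/N}=\sqrt\beta\,\theta/\theta_0$.

**Conclusion.** By (a), we may choose the constants so that $\sqrt\beta\le c_0\theta_0/480$. Then
$$
2\,\mathbb E\mathcal G\ge\frac{c_0\theta_0}{480}\sqrt{\frac{d^V}N}.
$$
Some fixed $W$ attains at least this average. Since $d\ge\epsilon\sqrt{NS}/2$, the right side is $\Omega((S/N)^{1/4})$ for $V=1$ and $\Omega(1)$ for $S=V=2$. This proves parts 2 and 3 of Theorem 5. ∎
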